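\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\title[Sharp growth at infinity in quasiconvex programming]{Sharp growth at infinity and solution stability for functions that stay quasiconvex under a bounded set of linear perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider functions on $\R^n$ that stay quasiconvex under the linear perturbations from a bounded set $U\ni0$ and satisfy the $q$-asymptotic condition of Lara, Tuyen and Nghi. We characterize the sets $U$ that guarantee weak sharp minima at infinity and solution stability and, by an integral test, those that guarantee coercivity of continuous functions. The same integral gives the optimal lower bound for their growth along rays, and our counterexamples are $C^\infty$. Finally, for the segment $U=[-\alpha e,\alpha e]$ with $\|e\|=1$, we prove superlogarithmic growth of continuous functions and growth of order $\alpha/(\alpha+L)$ of $L$-Lipschitz functions. For $n\geq2$ and $L\geq\alpha$, neither rate can be improved, even if the segment is enlarged to the ball of radius $\alpha$ minus an arbitrarily thin slab.
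\end{abstract}

\maketitle

\section{Introduction}

A convex function on $\R^n$ with a nonempty compact set of minimizers grows at least linearly, so it still has minimizers after a small linear perturbation. This is a basic fact of asymptotic analysis (see \cite{AT}). For quasiconvex functions, nonemptiness and compactness of the set of minimizers is detected by the $q$-asymptotic function of \cite{FFV}, but it implies nothing about growth: the function may even be bounded.

The two classes are connected by linear perturbations. Put $f_u:=f-\langle u,\cdot\rangle$. Crouzeix \cite{Cr} showed that $f$ is convex if $f_u$ is quasiconvex for every $u$, and Khanh and Lassonde \cite{KL} showed that, for real-valued functions on $\R^n$, it suffices to let $u$ run over a line through the origin. When $u$ runs over a ball centered at the origin, one obtains the robustly quasiconvex functions of Phu and An \cite{PA}, which were studied further in \cite{BGJ,BKT}.

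Linear growth away from the solution set, known as weak sharp minima at infinity, was obtained from subdifferentials at infinity in \cite{KNP} and from their directional versions in \cite{KTN}. The work closest to ours is that of Lara, Tuyen and Nghi \cite{LTN}, who used asymptotic functions instead. For a robustly quasiconvex objective, they proved that a condition on the $q$-asymptotic function yields solution stability under small linear perturbations \cite[Propositions 5.4, 5.5 and 5.7]{LTN}. For a merely quasiconvex objective, they observed that the same condition does not even yield coercivity \cite[Remark 5.2]{LTN}.

In this paper, we determine what happens between these two cases, and thus how far the robustness assumption of \cite{LTN} can be weakened. We fix an arbitrary bounded set $U\ni0$ and assume that $f_u$ is quasiconvex for all $u\in U$. Let $f$ be real-valued and continuous, and let $d$ be a unit vector at which its $q$-asymptotic function is positive. The growth of $f$ in the direction $d$ is governed by
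$$W_d(r):=\int_{1/r}^1\sup\{\|u\|:\ u\in U,\ -t\leq\langle u,d\rangle\leq0\}\,\frac{dt}{t},$$
and there are three cases.
\begin{enumerate}[$(i)$]
\item If $\langle u,d\rangle$ takes arbitrarily small positive values on $U$, then $f$ grows at least linearly.
\item If it does not and $W_d$ is unbounded, then $f(rd)/W_d(r)\to+\infty$ as $r\to+\infty$, and this divergence can be arbitrarily slow.
\item In the remaining case, $f$ can be bounded on the ray $\R_+d$.
\end{enumerate}
The examples in $(ii)$ and $(iii)$ are $C^\infty$ and have a unique, nondegenerate minimizer. Their construction is the main part of the paper.

It follows that $n+1$ suitable null sequences of perturbations give the same stability as a whole ball. On the other hand, stability is lost if one removes from the ball a slab $\{0<u_n<\delta\}$, however thin. Coercivity has a different threshold: for $n\geq2$, a segment centered at the origin guarantees it, while a ball with the origin on its boundary does not. We are not aware of earlier growth estimates for perturbation sets of this kind.

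Section \ref{s2} collects the definitions and the known results that we use. Section \ref{s3} establishes $(i)$--$(iii)$. In Section \ref{s4} we deduce the characterizations of coercivity and of solution stability for constrained problems. Section \ref{s5} treats a segment of perturbations, for which we obtain bounds that are uniform in the direction, with the optimal exponent for Lipschitz functions.

\section{Preliminaries and Basic Definitions}\label{s2}

We work with the Euclidean norm of $\R^n$ and write $e_1,\dots,e_n$ for the standard basis. The {\em asymptotic cone} $X^\infty$ of a set $X$ consists of all limits of sequences $x_k/t_k$ with $x_k\in X$ and $t_k\to+\infty$. Let $f\colon\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc). Its {\em asymptotic function} is defined by $\epi f^\infty=(\epi f)^\infty$, that is,
$$f^\infty(d)=\liminf_{t\to+\infty,\ d'\to d}\frac{f(td')}{t}$$
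(see \cite{AT}). Its {\em $q$-asymptotic function} (see \cite{FFV}) is
$$f_q^\infty(d):=\sup_{x\in\dom f}\ \sup_{t>0}\frac{f(x+td)-f(x)}{t}.$$
The latter is lsc, being a supremum of lsc functions, and $(f_u)_q^\infty=f_q^\infty-\langle u,\cdot\rangle$. We put
$$\K(f):=\{d: f^\infty(d)\leq0\},\qquad \K_q(f):=\{d: f_q^\infty(d)\leq0\}.$$
Directly from the definitions, $\K_q(f)\subset\K(f)$.

Let $X\subset\R^n$ be closed, with $X\cap\dom f$ unbounded; these are standing assumptions on $X$. We denote by $\Sol(u)$ and $\mu(u)$ the solution set and the optimal value of
\begin{equation}
\inf_{x\in X}f_u(x),\tag{$P_u$}
\end{equation}
and we write $(P)$ for $(P_0)$. The function $f$ is {\em coercive on $X$} if $f(x)\to+\infty$ as $\|x\|\to\infty$ in $X$. Problem $(P)$ has {\em weak sharp minima at infinity of order $\theta>0$} if $\Sol(0)\neq\emptyset$ and there are $c,M>0$ such that
$$f(x)-\mu(0)\geq c\,\dist(x,\Sol(0))^\theta\quad\text{for all }x\in X\text{ with }\|x\|\geq M.$$
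The order is omitted when $\theta=1$.

\begin{theorem}[{see \cite[Theorems 3.1, 4.1, 4.3 and 4.4]{LTN}}]\label{t:LTN}
If $X^\infty\cap\K(f)=\{0\}$, then:
\begin{enumerate}[$(a)$]
\item $f$ is coercive on $X$ and $(P)$ has weak sharp minima at infinity;
\item $\Sol(u)$ is nonempty and compact for all $u$ near $0$;
\item $\Sol(\cdot)$ is upper semicontinuous at $0$, and it is lower semicontinuous at $0$ if and only if $\Sol(0)$ is a singleton;
\item $\mu$ is continuous at $0$.
\end{enumerate}
\end{theorem}

Our subject is the weaker {\em $q$-asymptotic condition} of \cite[Section 5]{LTN}:
\begin{equation}\label{Q}
X^\infty\cap\K_q(f)=\{0\}.
\end{equation}
For $X=\R^n$ and a proper lsc quasiconvex $f$, it holds if and only if the set of minimizers is nonempty and compact \cite[Theorem 4.7]{FFV}.

From now on, $U\subset\R^n$ is a bounded set with $0\in U$, and $R>0$ is such that $\|u\|\leq R$ on $U$.

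\begin{definition}
A function $f$ is {\em $U$-quasiconvex} if $f_u$ is quasiconvex, that is, has convex sublevel sets, for every $u\in U$. For a unit vector $d$, $t>0$ and $r\geq1$, we put
\begin{align*}
\gamma(d)&:=\inf\{\langle u,d\rangle:\ u\in U,\ \langle u,d\rangle>0\}\qquad(\inf\emptyset=+\infty),\\
\omega_d(t)&:=\sup\{\|u\|:\ u\in U,\ -t\leq\langle u,d\rangle\leq0\},\\
W_d(r)&:=\int_{1/r}^1\omega_d(t)\,\frac{dt}{t}.
\end{align*}
\end{definition}

Quasiconvexity is the case $U=\{0\}$, and $\alpha$-robust quasiconvexity is the case where $U$ is the ball of radius $\alpha$ centered at $0$. The functions $\omega_d$ and $W_d$ are nondecreasing, and $0\leq W_d(r)\leq R\log r$.

We need two standard facts. The argument for the first one also appears in the proof of \cite[Proposition 5.4]{LTN}.

\begin{lemma}\label{l:basic}
Let $f$ be proper, lsc and quasiconvex, and let $x\in\dom f$.
\begin{enumerate}[$(a)$]
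\item If $t_k\to+\infty$ and $x_k/t_k\to d$, then
$$f(x+td)\leq\max\Big\{f(x),\ \limsup_{k\to\infty}f(x_k)\Big\}\quad\forall t>0.$$
\item If $r_0>0$ and $f(x+r_0d)>f(x)$, then $r\mapsto f(x+rd)$ is nondecreasing on $[r_0,+\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(a)$: For large $k$, the point $(1-t/t_k)x+(t/t_k)x_k$ lies in $[x,x_k]$, and these points converge to $x+td$. Now use quasiconvexity and lower semicontinuity.

$(b)$: Put $g(r):=f(x+rd)$ and let $r_0\leq r<r'$. From $g(r_0)\leq\max\{g(0),g(r)\}$ we get $g(r)>g(0)$. Then $g(r)\leq\max\{g(0),g(r')\}$ gives $g(r)\leq g(r')$.
\end{proof}

We also use that a nondecreasing real function $g$ is differentiable almost everywhere and satisfies $g(r)-g(r_0)\geq\int_{r_0}^rg'$ for $r\geq r_0$.

\section{Growth at Infinity}\label{s3}

\subsection{The lower bounds}

We start with the directions of linear growth.

\begin{proposition}\label{p:linear}
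Let $f$ be proper, lsc and $U$-quasiconvex, and let $d$ be a unit vector with $\gamma(d)=0$. If $f_q^\infty(d)>0$, then $f^\infty(d)>0$.
\end{proposition}

\begin{proof}
Suppose that $f^\infty(d)\leq0$. Then there are $t_k\to+\infty$ and $x_k$ such that $x_k/t_k\to d$ and $\limsup_kf(x_k)/t_k\leq0$. If $u\in U$ and $\langle u,d\rangle>0$, then $f_u(x_k)\to-\infty$. Lemma \ref{l:basic}$(a)$, applied to $f_u$, gives $(f_u)_q^\infty(d)\leq0$, that is, $f_q^\infty(d)\leq\langle u,d\rangle$. Hence $f_q^\infty(d)\leq\gamma(d)=0$.
\end{proof}

In the other directions, we leave the ray along one segment and return to it along another, using a different perturbation on each. For differentiable $f$, the next inequality is the sum of two instances of the first-order condition for quasiconvexity of Arrow and Enthoven \cite{AE}.

\begin{lemma}\label{l:two}
Let $f\colon\R^n\to\R$ be $U$-quasiconvex, and let $u,v\in U$ and $d,y\in\R^n$. Assume that $g(s):=f(sd)$ is differentiable at a point $r>0$ and that
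$$f_v(y)<f_v(rd),\qquad f_u(-y)<f_u(rd).$$
Then $2rg'(r)\geq\langle u-v,y\rangle+r\langle u+v,d\rangle$.
\end{lemma}

\begin{proof}
Put $x:=rd$ and $x_\lambda:=(1-\lambda)x+\lambda y$ for $0<\lambda<1$. Quasiconvexity of $f_v$ gives $f_v(x_\lambda)\leq f_v(x)$, which can be written as
$$f_u(x_\lambda)\leq f_u(x)-\lambda\langle u-v,y-x\rangle.$$
For small $\lambda$, the right-hand side also exceeds $f_u(-y)$. Since
$$\frac{1}{1+\lambda}\,x_\lambda+\frac{\lambda}{1+\lambda}\,(-y)=\frac{1-\lambda}{1+\lambda}\,x,$$
quasiconvexity of $f_u$ yields
$$f_u(x)-f_u\Big(\frac{1-\lambda}{1+\lambda}\,x\Big)\geq\lambda\langle u-v,y-x\rangle.$$
Dividing by $\lambda$ and letting $\lambda\downarrow0$, we obtain $2r\big(g'(r)-\langle u,d\rangle\big)\geq\langle u-v,y-rd\rangle$, which is the assertion.
\end{proof}

\begin{theorem}[The lower bound along rays]\label{t:lower}
Let $f\colon\R^n\to\R$ be continuous and $U$-quasiconvex. Let $d$ be a unit vector such that $f_q^\infty(d)>0$ and $W_d$ is unbounded. Then
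$$\lim_{r\to+\infty}\frac{f(x+rd)}{W_d(r)}=+\infty\quad\forall x\in\R^n.$$
\end{theorem}

\begin{proof}
We first show that if $x\in\R^n$, $w>0$ and $r_0>0$ satisfy
\begin{equation}\label{start}
f(x+r_0d)>\max_{\|y\|\leq w}f(x+y)+Rw,
\end{equation}
then there is a constant $C$ such that
\begin{equation}\label{claim}
f(x+rd)\geq\frac w4\,W_d(r)-C\quad\text{for all large }r.
\end{equation}
We may assume that $x=0$. By Lemma \ref{l:basic}$(b)$, $g(r):=f(rd)$ is nondecreasing on $[r_0,+\infty)$. Let $r>r_0$ be a point of differentiability of $g$. Let $u\in U\setminus\{0\}$ satisfy $-r^{-2}\leq\langle u,d\rangle\leq0$, and put $y:=wu/\|u\|$. By \eqref{start},
$$f(y)<f(rd),\qquad f_u(-y)\leq f(-y)+Rw<f(rd)\leq f_u(rd).$$
Lemma \ref{l:two} with $v=0$ gives $2rg'(r)\geq w\|u\|-1/r$. This is also true for $u=0$, since $g'(r)\geq0$. Taking the supremum over $u$, we get
$$g'(r)\geq\frac{w\,\omega_d(r^{-2})}{2r}-\frac{1}{2r^2}\quad\text{for almost every }r>r_0.$$
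Integration gives $g(r)\geq\frac w4W_d(r^2)-C$ for large $r$, and \eqref{claim} follows.

Since $f_q^\infty(d)>0$, there are $x_0$ and $r_0>0$ with $f(x_0+r_0d)>f(x_0)$. By continuity, \eqref{start} holds at $x_0$ for some small $w$. Hence $f(x_0+rd)\to+\infty$ by \eqref{claim}.

Now let $x$ be arbitrary. If $f(x+r_kd)$ were bounded above for some $r_k\to+\infty$, then $f(x_0+rd)$ would be bounded above by Lemma \ref{l:basic}$(a)$. Thus $f(x+rd)\to+\infty$. Consequently, for every $w>0$, condition \eqref{start} holds at $x$ for some $r_0$, and $\liminf_{r\to+\infty}f(x+rd)/W_d(r)\geq w/4$. As $w$ is arbitrary, the theorem follows.
\end{proof}

\subsection{The optimality of the lower bounds}

\begin{theorem}[Smooth functions of minimal growth]\label{t:example}
Let $d$ be a unit vector with $\gamma(d)>0$, and let $\varphi\colon[1,+\infty)\to(0,+\infty)$ tend to $+\infty$ at $+\infty$. Then there is a positive $U$-quasiconvex function $f\in C^\infty(\R^n)$ such that:
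\begin{enumerate}[$(a)$]
\item $f$ has a unique minimizer, and its Hessian there is positive definite; in particular, $\K_q(f)=\{0\}$;
\item if $W_d$ is bounded, then $f$ is bounded on $\R_+d$;
\item if $W_d$ is unbounded, then $f(rd)=o\big(\varphi(r)W_d(r)\big)$ as $r\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
After an orthogonal change of coordinates, $d=e_n$. We write points as $(x,y)\in\R^{n-1}\times\R$ and perturbations as $u=(u',u_n)$. The value $z=f(x,y)$ will be the solution of
\begin{equation}\label{F}
F(x,y,z):=\|x\|^2+e^{-y}+y^2B(z)-P(z)=0.
\end{equation}
The function $P$ controls the width of the sublevel sets and will increase slowly. The function $B$ controls their length and will decrease as fast as $U$ permits.

We use the following fact twice.
\begin{itemize}
\item[$(*)$] If $\Theta\colon[0,+\infty)\to[1,+\infty)$ tends to $+\infty$, then there is an unbounded concave $C^\infty$ function $P\leq\Theta$ on $[0,+\infty)$ with $P(0)=0$ and $P'>0$.
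\end{itemize}
To see this, take $0=z_0<1\leq z_1<z_2<\cdots\to+\infty$ with $\Theta\geq j+1$ on $[z_j,+\infty)$, and put $P(z):=\sum_{j\geq1}z/(z+2^jz_j)$. On $[z_J,z_{J+1})$ we have $P\leq J+\sum_{j>J}2^{-j}\leq\Theta$. The other properties are clear.

\smallskip
{\em Step 1: a regular majorant of $\omega_d$.} Put $\sigma(s):=\omega_d(e^{-s/4})$ for $s\geq0$ and $\sigma(s):=R$ for $s<0$. Then $\sigma$ is nonincreasing, $0\leq\sigma\leq R$, and $\int_0^s\sigma=4W_d(e^{s/4})$ for $s\geq0$. Let $k(t):=c_0(16+t^2)^{-2}$, with $c_0$ chosen so that $\int_0^\infty k=1$, and define
$$b(s):=\int_\R k(t)\,\sigma(s-t)\,dt.$$
All derivatives of $k$ are integrable, so $b$ is $C^\infty$ with bounded derivatives. There are $c_1,C_1>0$ such that, for $s\geq0$,
\begin{equation}\label{b}
\begin{gathered}
\sigma(s)\leq b(s)\leq2R,\qquad b(s)\geq\frac{c_1}{(1+s)^3},\qquad|b'(s)|\leq\frac{b(s)}2,\\
\int_0^sb\leq8W_d(e^{s/4})+C_1.
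\end{gathered}
\end{equation}
Indeed, the two lower bounds follow by integrating only over $t>0$ and over $t>s$, respectively. The bound on $b'$ follows from $|k'(t)|/k(t)=4|t|/(16+t^2)\leq1/2$. The last bound follows from $\int_{-t}^{s-t}\sigma\leq\int_0^s\sigma+R|t|$ and $\int_\R|t|k(t)\,dt<\infty$.

\smallskip
{\em Step 2: the functions $B$ and $P$.} If $W_d$ is bounded, put $p:=1$. Otherwise, choose a nondecreasing unbounded $C^\infty$ function $p\geq1$ on $[0,+\infty)$ with
\begin{equation}\label{p}
p(s)=o\big(\min\{s,\varphi(e^{s/2})\}\big)\quad\text{as }s\to+\infty.
\end{equation}
For this, add $1$ to the function given by $(*)$ for $\Theta(s)=1+\min\{s,\varphi(e^{s/2})\}^{1/2}$. In both cases, $a:=4pb$ satisfies $a'/a\geq-1/2$ and $a(s)=o(s)$. Since $\gamma(d)>0$, we can fix $s_0>2$ such that
\begin{equation}\label{s0}
2Re^{-s/2}\leq e^{-s/4},\qquad\frac{8a(s)}{s-2}+e^{-s/4}<\gamma(d)\qquad\forall s\geq s_0.
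\end{equation}
Put $Z(s):=\int_{s_0}^sa$ and $z_\infty:=\lim_{s\to+\infty}Z(s)$. Then $Z$ is a diffeomorphism of $[s_0,+\infty)$ onto $[0,z_\infty)$. By \eqref{b}, $z_\infty$ is finite if and only if $W_d$ is bounded. Define $B$ on $[0,+\infty)$ by
$$B(Z(s)):=e^{-s}\quad(s\geq s_0),\qquad B(z):=0\quad(z\geq z_\infty).$$
At $z=Z(s)$ we have
\begin{equation}\label{B}
B'(z)=-\frac{e^{-s}}{a(s)},\qquad B''(z)=\frac{e^{-s}}{a(s)^2}\Big(1+\frac{a'(s)}{a(s)}\Big)\geq\frac{e^{-s}}{2a(s)^2}.
\end{equation}
More generally, each derivative of $B$ at $Z(s)$ is $e^{-s}$ times a polynomial in $1/a(s)$ and the derivatives of $a$. If $z_\infty$ is finite, then $a=4b$ has bounded derivatives and $1/a(s)=O(s^3)$, so all derivatives of $B$ tend to $0$ as $z\uparrow z_\infty$. In both cases, therefore, $B$ is $C^\infty$, nonnegative, nonincreasing and convex.

Finally, choose an unbounded concave $C^\infty$ function $P$ with $P(0)=0$, $P'>0$ and
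\begin{equation}\label{P}
P(Z(s))\leq p(s)^2\quad\forall s\geq s_0.
\end{equation}
If $z_\infty$ is finite, take $P(z):=z/z_\infty$. Otherwise, apply $(*)$ to $\Theta=(p\circ Z^{-1})^2$.

\smallskip
{\em Step 3: the function $f$ and its growth.} We have $F(x,y,0)>0$, $F_z\leq-P'<0$, and $F(x,y,z)\to-\infty$ as $z\to+\infty$. Hence \eqref{F} defines a positive function $f\in C^\infty(\R^n)$. For $z>0$, the inequality $f(x,y)\leq z$ is equivalent to $F(x,y,z)\leq0$.

If $W_d$ is bounded, then $F(0,y,z_\infty)=e^{-y}-1<0$ for $y>0$. Thus $f(0,y)<z_\infty$ for $y>0$, which gives $(b)$.

If $W_d$ is unbounded, let $y$ be large and put $s:=2\log y$. Then $F(0,y,Z(s))=e^{-y}+1-P(Z(s))<0$. By \eqref{b} and \eqref{p},
$$f(0,y)\leq Z(s)\leq4p(s)\big(8W_d(\sqrt y)+C_1\big)=o\big(\varphi(y)W_d(y)\big),$$
which gives $(c)$.

In both cases $f(0,1)<z_\infty$. The sublevel sets at heights $z<z_\infty$ are compact, since $B(z)>0$. So $f$ attains its minimum.

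\smallskip
{\em Step 4: $U$-quasiconvexity.} We verify for each $f_u$ the classical second-order sufficient condition for quasiconvexity (see \cite{ADSZ}): at every point $(x,y)$,
\begin{equation}\label{second}
u\in U,\quad v\neq0,\quad\langle\nabla f,v\rangle=\langle u,v\rangle\quad\Longrightarrow\quad\langle\nabla^2f\,v,v\rangle>0.
\end{equation}
This excludes an interior maximum of $f_u$ on any segment, so $f_u$ is quasiconvex. With $u=0$, it also shows that the Hessian is positive definite at each minimizer. Since the set of minimizers is convex, $(a)$ follows.

To prove \eqref{second}, write $v=(\xi,\eta)$, $z=f(x,y)$ and $\zeta=\langle\nabla f,v\rangle=\langle u,v\rangle$. Differentiating \eqref{F} twice in the direction $v$, we get $-F_z\langle\nabla^2f\,v,v\rangle=Q$, where
$$Q=2\|\xi\|^2+e^{-y}\eta^2+2B\eta^2+4yB'\eta\zeta+y^2B''\zeta^2-P''\zeta^2.$$
We must show that $Q>0$. If $\eta=0$ or $z\geq z_\infty$, then $Q\geq2\|\xi\|^2+e^{-y}\eta^2>0$. In the remaining case we may rescale $v$ so that $\eta=1$, and we write $z=Z(s)$ and $\tau:=y\zeta/a(s)$. By \eqref{B} and the concavity of $P$,
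$$Q\geq2\|\xi\|^2+e^{-y}+e^{-s}\Big(2-4\tau+\frac{\tau^2}2\Big)=2\|\xi\|^2+e^{-y}+e^{-s}\Big(\frac{(\tau-4)^2}2-6\Big).$$
Suppose that $Q\leq0$. Then $(\tau-4)^2<12$, $\|\xi\|^2\leq3e^{-s}$ and $e^{-y}\leq6e^{-s}$. Therefore
\begin{equation}\label{bad}
\frac12<\tau<8,\qquad\|\xi\|\leq2e^{-s/2},\qquad y>s-2>0.
\end{equation}
It follows that $0<\zeta<8a(s)/(s-2)$. Moreover, $|\langle u',\xi\rangle|\leq e^{-s/4}$ by \eqref{s0}. Since $u_n=\zeta-\langle u',\xi\rangle$, a second use of \eqref{s0} gives
$$-e^{-s/4}<u_n<\gamma(d).$$
By the definition of $\gamma(d)$, this forces $u_n\leq0$. By the definition of $\omega_d$, we then have $\|u\|\leq\sigma(s)\leq b(s)$, and so
$$0<\zeta\leq\langle u',\xi\rangle\leq2b(s)e^{-s/2}.$$
On the other hand, \eqref{F} and \eqref{P} give $y^2e^{-s}\leq p(s)^2$. Hence
$$\tau=\frac{y\zeta}{a(s)}\leq\frac{2p(s)b(s)}{4p(s)b(s)}=\frac12,$$
which contradicts \eqref{bad}. This proves \eqref{second} and the theorem.
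\end{proof}

\section{Coercivity and Solution Stability}\label{s4}

\subsection{The integral test for coercivity}

\begin{theorem}[The sets that guarantee coercivity]\label{t:coercive}
For a bounded set $U\ni0$, the following assertions are equivalent:
\begin{enumerate}[$(a)$]
\item For every unit vector $d$ with $\gamma(d)>0$,
$$\int_0^1\omega_d(t)\,\frac{dt}{t}=+\infty.$$
\item Every continuous $U$-quasiconvex function $f\colon\R^n\to\R$ is coercive on every closed unbounded set $X$ for which \eqref{Q} holds.
\item Every $U$-quasiconvex function in $C^\infty(\R^n)$ with a unique minimizer is coercive on $\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$: Otherwise, there are $x_k\in X$ such that $\|x_k\|\to\infty$, $x_k/\|x_k\|\to d$ and $f(x_k)$ is bounded above. Then $f^\infty(d)\leq0$, while $f_q^\infty(d)>0$ by \eqref{Q}. Proposition \ref{p:linear} gives $\gamma(d)>0$, so $W_d$ is unbounded. Now $f(rd)\to+\infty$ by Theorem \ref{t:lower}, which contradicts Lemma \ref{l:basic}$(a)$.

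$(b)\Rightarrow(c)$: Take $X=\R^n$.

$(c)\Rightarrow(a)$: This follows from parts $(a)$ and $(b)$ of Theorem \ref{t:example}.
\end{proof}

\begin{example}\label{e:sets}
Let $n\geq2$ and write $u=(u',u_n)$.
\begin{enumerate}[$(i)$]
\item No finite set $U$ passes the test. It suffices to take $d$ orthogonal to no nonzero element of $U$.
\item A segment $[-\alpha e,\alpha e]$ with $\alpha>0$ and $\|e\|=1$ passes the test. Indeed, $\gamma(d)=0$ if $\langle e,d\rangle\neq0$, and $W_d(r)=\alpha\log r$ otherwise.
\item The ball $\{u:\|u+e_n\|\leq1\}$ fails the test, since $\gamma(e_n)=+\infty$ and $\omega_{e_n}(t)\leq\sqrt{2t}$.
\item For $\kappa>0$, let
$$U=\{u:\ \|u\|\leq1,\ u_n\leq-\exp(-\|u'\|^{-\kappa})\},$$
where the exponential is read as $0$ at $u'=0$. Then $\gamma(d)=0$ for $d\neq e_n$, $\gamma(e_n)=+\infty$, and $\omega_{e_n}(t)\sim(\log(1/t))^{-1/\kappa}$ as $t\downarrow0$. So $U$ guarantees coercivity if and only if $\kappa\geq1$. The critical rate $W_{e_n}(r)$ is of order $\log\log r$ for $\kappa=1$ and of order $(\log r)^{1-1/\kappa}$ for $\kappa>1$.
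\end{enumerate}
\end{example}

\begin{remark}
Continuity cannot be replaced by lower semicontinuity in Theorems \ref{t:lower} and \ref{t:coercive}. On $\R^2$, let $f(0,y):=y^2/(1+y^2)$ and $f(x,y):=1+|x|$ for $x\neq0$. This function is lsc, has a unique minimizer and is not coercive. For $|s|<1$, every nonempty sublevel set of $f_{se_1}$ is a vertical segment or a vertical strip, possibly degenerate, so $f_{se_1}$ is quasiconvex.

Likewise, boundedness of $U$ cannot be dropped from Theorem \ref{t:example}. For $U=\R e_1\cap\{\|u\|\leq R\}$, $n\geq2$ and any $R$, the theorem gives a function of sublinear growth along $e_n$ with a unique minimizer. For $U=\R e_1$ there is no such function, because every real-valued $U$-quasiconvex function is then convex \cite{KL}.
\end{remark}

\subsection{Weak sharp minima at infinity and solution stability}

\begin{theorem}[The sets that guarantee stability]\label{t:stable}
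Let $U\ni0$ be bounded.
\begin{enumerate}[$(a)$]
\item Assume that $\gamma(d)=0$ for every unit vector $d$. Then $\K(f)=\K_q(f)$ for every proper lsc $U$-quasiconvex function $f$, and \eqref{Q} implies all the conclusions of Theorem \ref{t:LTN}.
\item Assume that $\gamma(d)>0$ for some unit vector $d$, and let $X=\R^n$. Then there is a $U$-quasiconvex $f\in C^\infty(\R^n)$ such that \eqref{Q} holds and $\Sol(0)$ is a singleton, but $(P)$ does not have weak sharp minima at infinity of any order, and
$$\mu(u)=-\infty,\qquad\Sol(u)=\emptyset\qquad\text{whenever }\langle u,d\rangle>0.$$
In particular, neither $\mu$ nor $\Sol(\cdot)$ is lower semicontinuous at $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(a)$: Both sets are cones containing $0$, so the equality follows from Proposition \ref{p:linear}. Hence \eqref{Q} is the hypothesis of Theorem \ref{t:LTN}.

$(b)$: Apply Theorem \ref{t:example} with $\varphi(r)=1+\log r$. Since $W_d(r)\leq R\log r$, the resulting function satisfies $f(rd)=O(\log^2r)$. Thus $f(rd)=o(r^\theta)$ for every $\theta>0$, and $f_u(rd)\to-\infty$ if $\langle u,d\rangle>0$.
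\end{proof}

When $U$ is a ball centered at $0$, part $(a)$ contains \cite[Propositions 5.4 and 5.7]{LTN}. It adds weak sharp minima at infinity to their conclusions, and it needs neither convexity of $X$ nor the inclusion $X\subset\dom f$. Much smaller sets suffice.

\begin{example}
Let $v_0,\dots,v_n$ be the vertices of a simplex with $0$ in its interior, and let $U$ consist of $0$ and the points $v_i/k$, $k=1,2,\dots$. Then $\gamma\equiv0$, so Theorem \ref{t:stable}$(a)$ applies.

Such $U$-quasiconvex functions need not be robustly quasiconvex. Take $n=1$ and $U=\{0,\pm1,\pm\frac12,\dots\}$. Let $f$ be an even Lipschitz function with $f'=2$ on $(\frac12,+\infty)$, whose derivative on each interval $(2^{-k-1},2^{-k})$, $k\geq1$, is continuous, strictly decreasing, and has values in $(\frac1{k+1},\frac1k)$. For $u\in U$, the function $f_u$ first decreases and then increases. However, $f_u$ has a strict local maximum for some arbitrarily small $u>0$.
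\end{example}

\begin{example}\label{e:slab}
For $\alpha,\delta>0$, let
$$U_{\alpha,\delta}:=\{u\in\R^n:\ \|u\|\leq\alpha,\ u_n\notin(0,\delta)\}.$$
Then $\gamma(e_n)\geq\delta$, so Theorem \ref{t:stable}$(b)$ applies, however large $\alpha$ and however small $\delta$ may be.
\end{example}

\section{The Case of a Segment}\label{s5}

We now take $U=[-\alpha e,\alpha e]$, where $\alpha>0$ and $\|e\|=1$. Robustness is thus required in a single direction. In this case the growth estimates hold uniformly on the feasible set.

\begin{theorem}[The growth under a segment of perturbations]\label{t:segment}
Let $f\colon\R^n\to\R$ be continuous and $[-\alpha e,\alpha e]$-quasiconvex, and assume \eqref{Q}. Then $\Sol(0)$ is nonempty and compact, and the following statements hold:
\begin{enumerate}[$(a)$]
\item $f(x)/\log\|x\|\to+\infty$ as $\|x\|\to\infty$ in $X$.
\item If $f_q^\infty(\pm e)\leq L$ for some $L>0$, for instance if $f$ is $L$-Lipschitz, then $(P)$ has weak sharp minima at infinity of order
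$$\theta=\frac{\alpha}{\alpha+L}.$$
\item If $f_q^\infty(\pm e)\leq L<\alpha$, then all the conclusions of Theorem \ref{t:LTN} hold.
\end{enumerate}
\end{theorem}

\begin{proof}
By the computation in Example \ref{e:sets}$(ii)$ and Theorem \ref{t:coercive}, $f$ is coercive on $X$. So $\Sol(0)$ is nonempty and compact.

Let $x_k\in X$ satisfy $\|x_k\|\to\infty$ and $x_k/\|x_k\|\to d$, and put $z_k:=f(x_k)$, so that $z_k\to+\infty$. For $(a)$ it suffices to show that $z_k/\log\|x_k\|$ is unbounded, and for $(b)$ that $\liminf_kz_k/\|x_k\|^\theta>0$. By \eqref{Q}, $f_q^\infty(d)>0$. If $\langle e,d\rangle\neq0$, then $f^\infty(d)>0$ by Proposition \ref{p:linear}, and both claims follow.

So let $\langle e,d\rangle=0$. Translating the variable and adding a constant to $f$ does not affect the claims. We may therefore assume that $f(0)=0<f(td)$ for some $t>0$. Choose $c>0$ and $\varepsilon\in(0,\alpha]$ such that $f(td')\geq c>\varepsilon t$ for all unit vectors $d'$ near $d$. For these $d'$ we have $f_{\pm\varepsilon e}(td')>0$, and hence $f_{\pm\varepsilon e}(rd')>0$ for $r\geq t$ by Lemma \ref{l:basic}$(b)$. Writing $x_k=s_ke+y_k$ with $\langle e,y_k\rangle=0$, we conclude that
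\begin{equation}\label{sk}
\varepsilon|s_k|\leq z_k\quad\text{for large }k.
\end{equation}
Also, $\|y_k\|/\|x_k\|\to1$ and $d_k:=y_k/\|y_k\|\to d$. For large $k$, the function $g_k(r):=f(rd_k)$ is thus nondecreasing and at least $c$ on $[t,+\infty)$.

For $w>0$, put $m(w):=\max\{f(we),f(-we)\}$. Lemma \ref{l:two} with $u=\alpha e$, $v=-\alpha e$ and $y=we$ shows that, at every point $r>t$ where $g_k$ is differentiable,
\begin{equation}\label{ode}
g_k(r)>m(w)+\alpha w\quad\Longrightarrow\quad rg_k'(r)\geq\alpha w.
\end{equation}
Moreover, the point $wy_k/(w+|s_k|)$ lies on a segment joining $x_k$ to $we$ or to $-we$. Hence
\begin{equation}\label{proj}
m(w)\leq z_k\quad\Longrightarrow\quad g_k\Big(\frac{w\|y_k\|}{w+|s_k|}\Big)\leq z_k.
\end{equation}

$(a)$: Suppose that $z_k\leq A\log\|x_k\|$ for some $A>0$ and all large $k$. Put $r_k:=\|y_k\|/(1+|s_k|)$. By \eqref{sk}, $\log r_k/\log\|x_k\|\to1$. By \eqref{proj} with $w=1$, $g_k(r_k)\leq z_k$ for large $k$. Fix $w>A/\alpha$. By Theorem \ref{t:lower}, there is $r_0>t$ with $f(r_0d)>m(w)+\alpha w$, and by continuity $g_k(r_0)>m(w)+\alpha w$ for large $k$. Integrating \eqref{ode}, we obtain
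$$A\log\|x_k\|\geq g_k(r_k)\geq\alpha w\log(r_k/r_0),$$
which is impossible for large $k$.

$(b)$: Here $m(w)\leq Lw$. Letting $w\uparrow g_k(r)/(\alpha+L)$ in \eqref{ode} gives $rg_k'(r)\geq\theta g_k(r)$ for almost every $r>t$. Since $\log g_k$ is nondecreasing, it follows that $g_k(r)\geq c\,(r/t)^\theta$ for $r\geq t$. Now \eqref{proj} with $w=z_k/L$, together with \eqref{sk}, yields
$$z_k\geq c\,\Big(\frac{\varepsilon\|y_k\|}{(\varepsilon+L)\,t}\Big)^\theta\quad\text{for large }k,$$
as required.

$(c)$: It suffices to show that every unit vector $d\in\K(f)$ belongs to $\K_q(f)$. By Proposition \ref{p:linear}, we may assume that $\langle e,d\rangle=0$. Take $t_k\to+\infty$ and $x_k\in\R^n$ with $x_k/t_k\to d$ and $\limsup_kf(x_k)/t_k\leq0$. For every $\lambda>0$,
$$f_{\alpha e}(x_k+\lambda t_ke)\leq f(x_k)-\alpha\langle e,x_k\rangle+(L-\alpha)\lambda t_k\to-\infty.$$
Lemma \ref{l:basic}$(a)$, applied to $f_{\alpha e}$, gives $f_q^\infty(d+\lambda e)\leq\alpha\lambda$. Letting $\lambda\downarrow0$ and using the lower semicontinuity of $f_q^\infty$, we get $f_q^\infty(d)\leq0$.
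\end{proof}

For $n\geq2$, the set $U_{\alpha,\delta}$ of Example \ref{e:slab} contains $[-\alpha e_1,\alpha e_1]$. For small $\delta$ it fills nearly the whole ball, but it guarantees no better rate than the segment does.

\begin{theorem}[The optimality of the rates]\label{t:lip}
Let $n\geq2$ and $\alpha,\delta>0$.
\begin{enumerate}[$(a)$]
\item For every positive function $\varphi$ tending to $+\infty$, there is a $U_{\alpha,\delta}$-quasiconvex $f\in C^\infty(\R^n)$ with a unique minimizer such that $f(re_n)=o(\varphi(r)\log r)$ as $r\to+\infty$.
\item For every $L\geq\alpha$, there is a coercive, $L$-Lipschitz, $U_{\alpha,\delta}$-quasiconvex function $f$ on $\R^n$ such that $f(re_n)=\alpha\,r^{\alpha/(\alpha+L)}$ for all large $r$.
\end{enumerate}
In both cases, \eqref{Q} holds with $X=\R^n$.
\end{theorem}

\begin{proof}
$(a)$: Apply Theorem \ref{t:example} with $d=e_n$, for which $W_d(r)=\alpha\log r$.

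$(b)$: If $f$ works for the parameters $(1,L/\alpha,\delta/\alpha)$, then $\alpha f$ works for $(\alpha,L,\delta)$. So let $\alpha=1\leq L$, and put $\kappa:=\max\{1,2/\delta\}$. For $x\in\R^{n-1}$ and $z>L\|x\|$, define
$$a:=z+\|x\|,\qquad b:=z-L\|x\|,\qquad Y(x,z):=a^Lb.$$
As a function of $\rho=\|x\|$ and $z$, $Y$ is smooth, with
\begin{equation}\label{Y}
Y_\rho=-La^{L-1}(a-b)=-L(L+1)a^{L-1}\rho,\qquad Y_z=a^{L-1}(Lb+a)>0.
\end{equation}
Since $Y_\rho$ vanishes at $\rho=0$, $Y$ is of class $C^2$ in $(x,z)$. For $y>0$, the equation $Y(x,z)=y$ has a unique solution $z=\psi(x,y)>L\|x\|$, and $\psi$ is of class $C^2$. Put
$$h_0(x,y):=L\|x\|+\kappa,\qquad\Omega:=\{(x,y):\ y>0,\ \psi(x,y)>h_0(x,y)\}.$$
On $\Omega$ we have $a\geq b>\kappa\geq1$, and so $y>1$. Hence the function $h$, equal to $\psi$ on the open set $\Omega$ and to $h_0$ elsewhere, is continuous, and $h\geq h_0$. We claim that
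$$f(x,y):=\max\{h(x,y),-y\}$$
has the required properties.

If $f(x,y)\leq z$, then $L\|x\|\leq z$ and $-z\leq y\leq z^{L+1}$, so $f$ is coercive. For large $y$, $f(0,y)=y^{1/(L+1)}$. On $\Omega$, \eqref{Y} gives $LY_z-|Y_\rho|=L(L+1)a^{L-1}b\geq1$, and therefore
$$\|\nabla\psi\|=\frac{(1+Y_\rho^2)^{1/2}}{Y_z}\leq L.$$
As $h_0$ is $L$-Lipschitz, so are $h$ and $f$.

Quasiconvexity is preserved by maxima and pointwise limits. It thus remains to show that $h_u$ is quasiconvex whenever $\|u'\|<1$ and $u_n\notin(0,\delta)$. Suppose not. Then, on some segment, $h_u$ attains its maximum at an interior point $(x,y)$, and this maximum exceeds the values at both endpoints. This point belongs to $\Omega$, because $h_0$ is a convex minorant of $h$ that equals $h$ outside $\Omega$. Let $v=(\xi,\eta)\neq0$ be the direction of the segment. At $(x,y)$,
$$\zeta:=\langle\nabla\psi,v\rangle=\langle u',\xi\rangle+u_n\eta,\qquad Q:=-Y_z\langle\nabla^2\psi\,v,v\rangle\geq0.$$
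Write $\xi=\xi_1x/\|x\|+\xi_\perp$ with $\xi_\perp$ orthogonal to $x$; if $x=0$, put $\xi_1:=0$ and $\xi_\perp:=\xi$. Let $\dot a:=\zeta+\xi_1$ and $\dot b:=\zeta-L\xi_1$. Differentiating the identity $Y(x,\psi(x,y))=y$ once and twice in the direction $v$, we get
\begin{align}
\eta&=a^{L-1}\big(Lb\dot a+a\dot b\big),\label{eta}\\
Q&=La^{L-2}\big((L-1)b\dot a^2+2a\dot a\dot b-(L+1)a\|\xi_\perp\|^2\big).\label{QY}
\end{align}
Since $b\leq a$ and $(L-1)\dot a+2\dot b=(L+1)(\zeta-\xi_1)$, we have
$$0\leq Q\leq L(L+1)a^{L-1}\big(\zeta^2-\|\xi\|^2\big).$$
If $\zeta=0$, then $\xi=0$, and $\eta=0$ by \eqref{eta}, which is excluded. Replacing $v$ by $-v$ if necessary, we may therefore assume that $\zeta>0$ and $\zeta\geq\|\xi\|$.

If $\xi_1\leq0$, then $\dot a\geq0$ and $\dot b\geq\zeta$, so $\eta\geq a^L\zeta\geq\kappa\zeta$. If $\xi_1>0$, then $\dot a>\zeta$, and \eqref{QY} gives $2a\dot b\geq-(L-1)b\dot a$. Thus again
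$$\eta\geq\frac{L+1}2\,a^{L-1}b\,\dot a\geq\kappa\zeta.$$
Finally, $\|u'\|<1$ gives $|\langle u',\xi\rangle|<\zeta$, so $0<u_n\eta<2\zeta$. Hence $0<u_n<2/\kappa\leq\delta$, a contradiction.
\end{proof}

\begin{remark}
Let $n\geq2$ and let $U$ be any set between $[-\alpha e_1,\alpha e_1]$ and $U_{\alpha,\delta}$. By Theorems \ref{t:segment} and \ref{t:lip}, the best order of weak sharp minima at infinity that \eqref{Q} guarantees for $L$-Lipschitz $U$-quasiconvex functions is $1$ if $L<\alpha$ and $\alpha/(\alpha+L)$ if $L\geq\alpha$. It jumps from $1$ to $1/2$ at $L=\alpha$.
\end{remark}

\section{Conclusions}

We have determined, among bounded sets of linear perturbations, how much robustness the $q$-asymptotic condition needs. It guarantees solution stability and weak sharp minima at infinity exactly when the perturbations have arbitrarily small positive components in every direction. For continuous real-valued functions, it guarantees coercivity exactly when $\int_0^1\omega_d(t)\,dt/t$ diverges in each of the remaining directions, and this integral gives the optimal growth bound along rays.

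For Lipschitz functions, we found the optimal order for the sets between a symmetric segment and a ball with a slab removed. The optimal rate for Lipschitz functions and a general bounded set $U$, and the corresponding classification for unbounded sets $U$, remain to be found.

\end{document}
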